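# Routing is a Gaussian Channel: Sharp Laws for MoE Expressivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A Top-$k$ Mixture-of-Experts (MoE) layer with $N$ experts has $\binom Nk$ expert coalitions, and this number is often taken as its gain in expressivity. We determine what the number is worth when the layer has to be approximated. The competitor is any conditional-computation model with a given number of routes and active weights. It may be deep, and its router is unrestricted. For layers with Gaussian weights and $N/k\to\infty$, we find the optimal relative error exactly in two regimes.

For **every data distribution**, the number of coalitions that matter is governed by the information that the input carries through a Gaussian channel of signal-to-noise ratio $2k\log(N/k)$. For narrow experts, this information determines the optimal error at equal compute. On a sphere in $d_{\rm eff}$ dimensions, it replaces $\binom Nk$ by $(1+2k\log(N/k)/d_{\rm eff})^{d_{\rm eff}/2}$.

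For wide experts on high-dimensional spherical data, $\binom Nk^{r}$ routes and $(N/k)^a$ times the active weights give error $(1-\frac r{1-a})_+$ for $0\le a<1$. Moreover, $\ell$ Top-1 layers reproduce exactly a fraction $\ell/k$ of one Top-$k$ layer. We also solve the open problem of Boix-Adsera and Rigollet on granularity when there are more active neurons than embedding dimensions.

## 1 Introduction

An MoE layer stores $N$ experts and evaluates only $k$ of them on each input (Shazeer et al., 2017; Fedus et al., 2022). Current designs favor many small experts, which lower the loss at a fixed cost per token (Dai et al., 2024; Krajewski et al., 2024).

Su et al. (2026) explain this through tropical geometry. They count linear regions, obtain the multiplier $\binom Nk$, and interpret it as a form of depth. They also argue that the multiplier survives on low-dimensional data.

A region count, however, does not show that a function is hard to reproduce. A region may carry no data, and a deep dense network has exponentially many regions of its own. This leaves the question behind the count unanswered: ***how much of an MoE layer can another architecture reproduce with a given amount of routing and computation, and how does the answer depend on the data?***

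The difficulty is that the competitor chooses both its partition and its local functions after seeing the target. Existing lower bounds for ReLU experts use the fact that a narrow hidden layer cannot read all input directions. That argument stops working when the active width reaches the embedding dimension, as it commonly does in practice.

We argue through what a route can *store*. A route with few weights can predict the target only along a low-dimensional subspace of its features, and such a subspace helps only on a small pool of experts. It then remains to measure how much data one pool can serve. Our results are the following.

- **Reduction to Expert Pools.** For any data, router, gates and hidden features, and Gaussian output weights, no routed model does appreciably better than keeping a pool of the original experts, of controlled size, on each route (Section 4.1).
- **The Routing Channel Theorem.** For every data distribution, the effective number of coalitions of a Gaussian Top-$k$ router is given by the information transmitted through a Gaussian channel (Section 4.2).
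- **Exact Effective Capacity.** For narrow experts at equal compute, we obtain matching upper and lower bounds on the error for every data distribution. The factor $\binom Nk$ has a threshold at intrinsic dimension $k\log(N/k)$ (Section 4.3).
- **Architectural Laws.** We find the exchange rate between routes and active weights, prove that one Top-$k$ layer costs $k$ Top-1 layers, and solve the open problem of Boix-Adsera and Rigollet (2025) with the optimal exponent (Section 5).

## 2 Related Work

### 2.1 Expressivity of Mixture-of-Experts

The closest result is due to Boix-Adsera and Rigollet (2025). They construct a Top-$k$ layer that no single layer with the same active size and fewer than $c\binom Nk^{0.99}$ coalitions approximates to a small constant error. For ReLU experts in dimension $d$, they require at most $0.99d$ active neurons, and they pose the case of $2d$ as an open problem. We follow them in using random experts and squared error, and in treating the competitor's cells as arbitrary sets.

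Boix-Adsera (2025) shows that, on Gaussian data, an MoE with fewer than $d/2$ active neurons and at most $e^{cd}$ configurations cannot approximate the identity, and that dictionary-sparse data behave differently. Wang and E (2025) give approximation upper bounds for shallow and deep MoE networks on structured tasks. Ghosh et al. (2026) study estimation rates.

### 2.2 Linear Regions and Tropical Geometry

Linear regions are a classical measure of expressivity (Montúfar et al., 2014), with a tropical description due to Zhang et al. (2018). Su et al. (2026) identify Top-$k$ routing with an elementary symmetric tropical polynomial. We use their description of the router, but none of their region counts.

### 2.3 Information-Theoretic Methods

Khalesi and Deylam Salehi (2026) view a gate as a finite-rate channel and relate its rate to generalization and distortion. Here we identify the channel that a Top-$k$ router realizes and derive the exact approximation error from it.

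Our reduction is in the spirit of richness and cell-sampling arguments for data structures (Miltersen et al., 1998; Panigrahy et al., 2010). It leads to approximation by a library of subspaces (Temlyakov, 1998), and its greedy step resembles adaptive sampling (Deshpande et al., 2006). Sums of Gaussian router vectors resemble sparse superposition codewords (Joseph and Barron, 2012). We count them in the style of the information-spectrum method (Han and Verdú, 1993).

## 3 Preliminaries: MoE Layers and Their Competitors

Logarithms are natural, $y_+=\max(y,0)$, and $\xi$ denotes a standard normal variable.

### 3.1 The MoE Layer

Inputs are normalized to the unit sphere $\mathbb S^{d-1}$ and follow an arbitrary probability measure $\mu$. The router has logits $z_i(x)=\langle w_i,x\rangle$ for $i\in[N]$. Put $s_J=\sum_{i\in J}w_i$. The set $S_j(x)$ of the $j$ largest logits is the maximizer in the tropical polynomial $\max_{|J|=j}\langle s_J,x\rangle$. Ties are broken by index, and $S(x)=S_k(x)$ is the active coalition.

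**Definition 3.1 (Gaussian Layer).** Fix an activation $\sigma$, either the identity or an affine function of the ReLU, with $\mathbb E\sigma(\xi)^2=1$. The Gaussian Top-$k$ layer with expert width $H$ and output dimension $D$ is
$$
F(x)=\frac1{\sqrt k}\sum_{i\in S(x)}V_i\varphi_i(x),\qquad \varphi_i(x)=\frac1{\sqrt H}\,\sigma(B_ix).
$$
All entries of $w_i\in\mathbb R^d$, $B_i\in\mathbb R^{H\times d}$ and $V_i\in\mathbb R^{D\times H}$ are independent standard normal variables.

Let $\Phi_J(x)\in\mathbb R^{NH}$ have $i$-th block $\varphi_i(x)/\sqrt k$ for $i\in J$, and zero blocks elsewhere. With $\Phi(x)=\Phi_{S(x)}(x)$ and $V=[V_1\cdots V_N]$, we have $F=V\Phi$. The **error** of a function $f$ is
$$
\mathcal E(f)=\frac1D\int\|F-f\|^2\,d\mu .
$$
The layer has $A_0=kH(d+1)+D(kH+1)$ active weights, counting biases. We write
$$
\lambda=\log(N/k),\qquad h=k\lambda .
$$
Since $\binom mj\le m^j/j!$, for all $b,C>0$ we have
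$$
m\le Ckb\quad\Longrightarrow\quad \binom mj\le b^je^{Ck}. \tag{1}
$$
In particular $\binom Nj\le e^{j\lambda+k}$ and $h\le\log\binom Nk\le h+k$.

**Assumption 3.2 (Sparse Regime).** Every asymptotic statement concerns a sequence of layers and data distributions with
$$
N/k\to\infty,\qquad H\to\infty,\qquad d\le D,\qquad h=o(D).
$$
The number $k$ may stay fixed or grow. Limits of random quantities are in probability, and "with high probability" means with probability tending to one.

**Lemma 3.3 (Truncation and Softmax Gates).**

(i) If $J(x)\subseteq S(x)$ depends only on $x$ and the router, then $x\mapsto V\Phi_{J(x)}(x)$ has error $1-\frac1k\int|J(x)|\,d\mu+o(1)$.

(ii) Let $G_i(x)=e^{z_i(x)}/\sum_{l\in S(x)}e^{z_l(x)}$ and $F^{\rm soft}=\sqrt k\sum_{i\in S(x)}G_iV_i\varphi_i$. Then $\mathcal E(F^{\rm soft})\to0$.

The proof is in Appendix A. By (i), $\mathcal E(0)\to1$, so $\mathcal E$ is a relative error. By (ii) and the triangle inequality, all asymptotic error bounds below also hold for the softmax-gated layer.

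### 3.2 Expressivity via Routed Approximation

**Definition 3.4 (Routed Model).** Let $\mathcal F$ be a class of measurable *programs* $\mathbb S^{d-1}\times\mathbb R^q\to\mathbb R^D$. A routed model over $\mathcal F$ with $R$ routes is a function
$$
f(x)=f_{\rho(x)}(x,u(x)),\qquad f_1,\dots,f_R\in\mathcal F,
$$
where the route $\rho(x)\in[R]$ and the gate values $u(x)\in\mathbb R^q$ are arbitrary measurable functions. The programs, routes and gate values may all depend on the target.

Our main class is $\mathrm{Net}(A,L,q)$. It consists of all feedforward networks with at most $L$ layers and $A$ real weights, including one bias per unit. Skip connections are allowed, and each unit applies the identity, the ReLU, the step $\mathbf 1[y>0]$ or the square. Squares provide multiplication.

A deep MoE network with such experts is a routed model. Its route lists the experts chosen in all layers, and $u(x)$ supplies its gates and normalization factors. Shared experts and dense layers count toward $A$. Routers are free.

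For $\delta\le1/4$ with $1/\delta$ an integer, let $Q_\delta$ clip each coordinate to $[-1/\delta,1/\delta]$ and round it up to a multiple of $\delta$.

**Definition 3.5 (Memory).** The memory $n_\delta(\mathcal F)$ is the least $n\ge1$ such that, for all inputs $x_1,\dots,x_n$, the set of arrays
$$
\mathcal Y(x_1,\dots,x_n)=\big\{(Q_\delta f(x_a,u_a))_{a\le n}: f\in\mathcal F,\ u_1,\dots,u_n\in\mathbb R^q\big\}
$$
has at most $\exp(\delta^2nD/256)$ elements.

We assume that the tuples producing a given array form a measurable set. This holds for the following classes, which are semialgebraic or finite.

**Lemma 3.6 (Memory of Networks).** Let $d\le D$.

(a) Put $\Gamma=L(L+\log A)$. There is a constant $C_\delta$ such that $n_\delta(\mathrm{Net}(A,L,q))\le C_\delta A\Gamma/D$ whenever $A\ge D\ge2$ and $C_\delta q\Gamma\le D$.

(b) One-hidden-layer ReLU networks of width $H'\le KD$, with $q=0$, have memory at most $C_{\delta,K}H'$.

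(c) Any class of at most $2^T$ programs, with $T\ge1$ and $q=0$, has memory at most $\lceil256T/(\delta^2D)\rceil$.

The proof is in Appendix B. Part (c) covers any fixed architecture, with any activation, whose active weights fit in $T$ bits.

**Assumption 3.7 (Budgets).** Whenever $\mathrm{Net}(A,L,q)$ appears in an asymptotic statement, $A\ge D$, $L\ge3$, $q\ge1$, $\Gamma=(N/k)^{o(1)}$ and $q\Gamma=o(D)$.

We write $\mathcal E^*(R,A)$ for the infimum of $\mathcal E(f)$ over routed models with $R$ routes over this class.

### 3.3 The Gaussian Channel

**Definition 3.8 (Local Information).** For $\gamma\ge0$, let
$$
\mathsf I_\gamma(x)=\mathrm{KL}\Big(\mathcal N(\sqrt\gamma\,x,I_d)\,\Big\|\int\mathcal N(\sqrt\gamma\,x',I_d)\,d\mu(x')\Big).
$$
Its mean under $\mu$ is the mutual information between $x\sim\mu$ and $\sqrt\gamma\,x+g$, where $g\sim\mathcal N(0,I_d)$ is independent noise.

**Lemma 3.9 (Information and Intrinsic Dimension).**

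(i) If $\mu$ is uniform on the unit sphere of a $d_{\rm eff}$-dimensional subspace, then on its support
$$
\Big|\,\mathsf I_\gamma(x)-\frac{d_{\rm eff}}2\log\Big(1+\frac\gamma{d_{\rm eff}}\Big)\Big|\le\frac\gamma{d_{\rm eff}} .
$$

(ii) If $M$ balls of radius $\alpha$ cover the support of $\mu$, then $\int\mathsf I_\gamma\,d\mu\le\log M+\gamma\alpha^2/2$.

These are standard estimates. Appendix C includes their short proofs.

## 4 Structure of Routed Models and Capacity Analysis

We first reduce arbitrary routed models to pools of experts. We then measure how much data a coalition serves, and combine the two results to obtain the optimal error.

### 4.1 The Geometry of Approximation: From Routes to Expert Pools

The first theorem is nonasymptotic and uses only the randomness of the output weights.

**Theorem 4.1 (Each Route Knows Only a Subspace).** Let $\Phi:\mathbb S^{d-1}\to\mathbb R^M$ be any measurable map, let $V$ be a standard Gaussian $D\times M$ matrix, and let $F=V\Phi$. Put $X=\{x:\|\Phi(x)\|\le2\}$, and suppose $n=n_\delta(\mathcal F)$ is finite.

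With probability at least $1-2e^{-\delta^2D/128}$, every routed model $f$ over $\mathcal F$ with $R\le\delta e^{\delta^2D/256}$ routes admits subspaces $\mathcal Z_1,\dots,\mathcal Z_R\subseteq\mathbb R^M$ of dimension less than $n$ such that
$$
\mathcal E(f)\ge\int_X\operatorname{dist}\big(\Phi(x),\mathcal Z_{\rho(x)}\big)^2d\mu-21\delta .
$$

When the coordinates are divided into $N$ blocks, let $\Pi_J$ denote the projection onto the blocks in $J$.

**Corollary 4.2 (Expert Pools).** Suppose also that each $\Phi(x)$ has at most $k$ nonzero blocks. On the same event, every such $f$ admits pools $U_1,\dots,U_R\subseteq[N]$ of size at most $kn/\delta^2$ such that
$$
\mathcal E(f)\ge\int_X\big\|\Pi_{[N]\setminus U_{\rho(x)}}\Phi(x)\big\|^2d\mu-30\delta .
$$

**Interpretation.** The integral is the energy of the active experts missing from the pool. Merging, distilling or re-encoding experts in a deep network can therefore do no more than enlarge the pool to the stated size. This holds for any router, gates and hidden features. Both proofs are in Appendix D.

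### 4.2 Capacity Analysis: The Routing Channel Theorem

Return to the Gaussian layer. An active expert has a logit close to $\sqrt{2\lambda}$, while the rest of its router vector is unconstrained. So for $j$ active experts $J$, the vector $s_J/\sqrt j$ resembles the channel output $\sqrt{2j\lambda}\,x+g$. The next theorem makes this precise.

**Theorem 4.3 (Routing Channel Theorem).** There are a sequence $\eta\to0$ and a set $\Omega$ of inputs, determined by the router and $\mu$, such that $\mathbb E\mu(\Omega)\to1$ and the following hold.

(i) For every $J\subseteq[N]$ with $1\le|J|=j\le k$ and every real $\zeta$,
$$
\mu\{x\in\Omega: J\subseteq S(x),\ \mathsf I_{2j\lambda}(x)\ge\zeta\}\le e^{-\zeta+2\eta h}.
$$

(ii) For every deterministic $\zeta\ge0$, there is a family $\mathcal J$ with $\mathbb E|\mathcal J|\le e^{\zeta+\eta h+2k}$ that contains every nonempty $J\subseteq S(x)$ with $x\in\Omega$ and $\mathsf I_{2|J|\lambda}(x)\le\zeta$.

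The proof is in Appendix E. If $\mathsf I_{2h}(x)$ equals a constant $\mathsf I$ on the support of $\mu$, the theorem says that $e^{\mathsf I+o(h)}$ coalitions are necessary and sufficient to cover any fixed fraction in $(0,1)$ of the data.

The pools in Corollary 4.2 ignore the width of an expert. On spherical data we can account for it.

**Assumption 4.4 (Wide Experts on Spherical Data).** The measure $\mu$ is uniform on $\mathbb S^{d-1}$, $\mathbb E\sigma(\xi)=0$, and $h=o(\min\{kH,d\})$.

**Theorem 4.5 (Lower Bound for All Routed Models).** Let $\kappa=1$, or let Assumption 4.4 hold and $\kappa=\min\{kH,d\}$. Let $b>0$ be a sequence such that $n_\delta(\mathcal F)=O(\kappa b)$ for every fixed $\delta$. Fix $\varepsilon>0$. With high probability, every routed model $f$ over $\mathcal F$, with any number $R\le e^{2h}$ of routes, satisfies
$$
\mathcal E(f)\ge1-\frac1k\int\max\big\{0\le j\le k:\ \mathsf I_{2j\lambda}(x)\le\log R+j\log b+\varepsilon h\big\}\,d\mu-\varepsilon .
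$$
If $b\to0$, then with high probability all these models have $\mathcal E(f)\ge1-\varepsilon$.

The proof is in Appendix F. Up to a constant factor, a route can store $kb$ experts, and the term $j\log b$ is the value of that storage.

### 4.3 Effective Capacity for Arbitrary Data and on Manifolds

For $\zeta\ge0$, define
$$
\vartheta(\zeta)=\frac1k\int\max\{0\le j\le k:\mathsf I_{2j\lambda}(x)\le\zeta\}\,d\mu ,
$$
and put $\vartheta(\zeta)=0$ for $\zeta<0$. This is the average fraction of active experts that $\zeta$ nats of routing can identify.

**Theorem 4.6 (The Routing Law).** Let $\mu$ be arbitrary. Suppose that $kH=(N/k)^{o(1)}$, $A_0\le A\le A_0(N/k)^{o(1)}$ and $R\le e^{2h}$. For every fixed $\varepsilon>0$, with high probability,
$$
1-\vartheta(\log R+\varepsilon h)-\varepsilon\ \le\ \mathcal E^*(R,A)\ \le\ 1-\vartheta(\log R-\varepsilon h)+\varepsilon .
$$
The upper bound does not need the condition on $kH$.

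The restriction on $R$ loses nothing, because $\binom Nk\le e^{2h}$ routes already reproduce $F$ exactly.

**Corollary 4.7 (The Threshold for Combinatorial Resilience).**

(i) In Theorem 4.6, let $k\to\infty$ and let $\mu$ be uniform on the unit sphere of a $d_{\rm eff}$-dimensional subspace, with $h=O(d_{\rm eff})$. Then
$$
\mathcal E^*(R,A)=\Big(1-\frac{d_{\rm eff}}{2h}\big(R^{2/d_{\rm eff}}-1\big)\Big)_++o(1).
$$

(ii) Suppose that for a constant $C$ and all $\alpha\in(0,1)$, at most $(C/\alpha)^{d_{\rm eff}}$ balls of radius $\alpha$ cover the support of $\mu$. If $d_{\rm eff}=o(h)$ and $R\ge\binom Nk^{r}$ for some fixed $r>0$, then $\mathcal E^*(R,A_0)\to0$.

Both proofs are in Appendix G.

**Interpretation.** In (i), the error formula reaches zero at
$$
R_{\rm eff}=\Big(1+\frac{2k\log(N/k)}{d_{\rm eff}}\Big)^{d_{\rm eff}/2},
$$
whose logarithm is Shannon's capacity formula. For $d_{\rm eff}\gg h$, this is $\binom Nk^{1-o(1)}$. By (ii), for $d_{\rm eff}\ll h$, any positive power of $\binom Nk$ is more than enough. In the sense of approximation, the resilience proposed by Su et al. thus holds on spheres above intrinsic dimension $k\log(N/k)$ and fails below it.

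**Example 4.8.** For $N=256$ and $k=8$, the ratio $(\log R_{\rm eff})/h$ is about $0.34$, $0.48$ and $0.99$ at $d_{\rm eff}=10$, $20$ and $4096$. These values illustrate the leading term and are not finite-size guarantees.

**Remark 4.9 (Narrow Experts).** For arbitrary data, the width has to be restricted to exclude memorization. A single network with $A_0$ weights interpolates $F$ on any $kH$ orthonormal inputs without any routing.

## 5 Architectural Laws: Trading Routes, Compute and Depth

We now turn to wide experts, including those with $H$ proportional to $d$. All proofs for this section are in Appendix H.

### 5.1 The Law of Routing and Compute

**Theorem 5.1 (Routes versus Active Weights).** Let Assumption 4.4 hold, with $kH\le d(N/k)^{o(1)}$ and $k\to\infty$. Fix $r\in[0,1]$ and $a<1$. Let
$$
R=\binom Nk^{r+o(1)},\qquad A=A_0(N/k)^{a+o(1)},
$$
with $A\ge A_0$ if $a=0$. Then
$$
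\mathcal E^*(R,A)\longrightarrow
\begin{cases}
\Big(1-\dfrac r{1-a}\Big)_+,&0\le a<1,\\[2mm]
1,&a<0.
\end{cases}
$$

**Interpretation.** The value $a=0$ is the active size of the layer, and $a=1$ is its total size. Between them, the error vanishes exactly when $r+a\ge1$. A dense network has $r=0$, so it explains a vanishing fraction of the layer for every $a<1$. Shared experts can raise $a$, but they add no routes.

### 5.2 Sparsity as Depth

**Theorem 5.2 (One Top-$k$ Layer Costs $k$ Top-1 Layers).** Fix integers $1\le\ell\le k$. Let Assumption 4.4 hold, with $H\le dN^{o(1)}$ and $A=A_0N^{o(1)}$.

(i) Consider networks that make $\ell$ Top-1 routing decisions, each among at most $N$ experts, and whose routes lie in $\mathrm{Net}(A,L,q)$. With high probability, all of them have error at least $1-\ell/k-o(1)$.

(ii) A residual stack of $\ell$ Top-1 layers, each with a linear router and $N$ experts of width $H$, attains error $1-\ell/k+o(1)$. It computes $F$ exactly when $\ell=k$. If $N\le D$, it uses $O(A_0)$ active weights outside its routers.

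Part (i) permits additional dense layers within the budget, and they do not help. This gives the thesis of Su et al. an exact form: each simultaneously active expert is worth one layer of Top-1 routing.

### 5.3 Granularity beyond the Embedding Dimension

Following Boix-Adsera and Rigollet (2025), an $(N,k,W)$-layer is a map $\mathbb R^d\to\mathbb R^d$ of the form $\sum_{i\in S(x)}V_i\,\mathrm{ReLU}(B_ix)$. It has arbitrary weights, a linear router, experts of width $W$ and no biases.

**Theorem 5.3 (Sharp Granularity Separation).** For all $\varepsilon>0$ and $K\ge1$, there is a constant $C$ with the following property. Suppose that
$$
N\ge Ck,\qquad W\ge C\log(N/k),\qquad d\ge Ck\log(N/k),\qquad kW\le Kd .
$$
Then there is a nonzero $(N,k,W)$-layer $f$ such that every $(N',k',W')$-layer $f'$ with $k'W'\le KkW$ satisfies
$$
\mathbb E\|f(x)-f'(x)\|^2\ge\Bigg(1-\frac{\log\binom{N'}{k'}}{\log\binom Nk}-\varepsilon\Bigg)\mathbb E\|f(x)\|^2 .
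$$
Here $x$ has any rotation-invariant distribution with finite second moment.

The choice $K=2$ covers the open case $kW=k'W'=2d$. The theorem also replaces the exponent $0.99$ by any exponent below $1$, which is optimal because $f'=f$ is allowed, and it makes the error explicit.

**Table 1: Least relative error against a Gaussian Top-$k$ layer**, under the hypotheses of the cited results.

| Competitor | Routes | Active weights | Limiting error | Result |
|---|---|---|---|---|
| Dense network | $1$ | $A_0(N/k)^a$, $a<1$ | $1$ | Thm. 5.1 |
| Any router | $\binom Nk^r$ | $A_0(N/k)^a$, $0\le a<1$ | $(1-\frac r{1-a})_+$ | Thm. 5.1 |
| $\ell$ Top-1 layers | $N^\ell$ | $A_0N^{o(1)}$ | $1-\ell/k$ | Thm. 5.2 |
| Any router, sphere in $d_{\rm eff}$ dimensions | $R$ | $A_0$ | $(1-\frac{d_{\rm eff}}{2h}(R^{2/d_{\rm eff}}-1))_+$ | Cor. 4.7 |

## 6 Conclusion

The expressive value of sparse routing is the number of routes that a competitor needs in order to avoid evaluating many more experts. For Gaussian layers, this number is determined by a Gaussian channel. It equals $\binom Nk$ to leading exponential order on high-dimensional spherical data, shrinks with the intrinsic dimension, and can be exchanged for depth or active weights at exact rates.

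The exact laws are asymptotic in $N/k$ and concern random weights. They prove that hard layers exist and are typical, but do not describe a particular trained model. For general data with wide experts or polynomially larger compute, we have the lower bound of Theorem 4.5 and have not determined the exact error.

## Appendix

We use four standard inequalities. Unnamed constants $c,C>0$ may change from line to line and may depend on $\sigma$.

- **(G1)** A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $y$ with probability at most $e^{-y^2/(2\Lambda^2)}$ (Ledoux, 2001).
- **(G2)** If $g\sim\mathcal N(0,I_D)$, $m\in\mathbb R^D$ and $0<\alpha<1$, then $\Pr[\|g-m\|^2\le(1-\alpha)D]\le e^{-\alpha^2D/4}$ (Anderson, 1955; Laurent and Massart, 2000).
- **(G3)** A standard Gaussian $m\times d$ matrix has operator norm above $\sqrt m+2\sqrt d$ with probability at most $e^{-d/2}$ (Davidson and Szarek, 2001).
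- **(G4)** Under the uniform measure on $\mathbb S^{d-1}$, a $\Lambda$-Lipschitz function deviates from its mean by $y$ with probability at most $2e^{-cdy^2/\Lambda^2}$. Its variance is at most $C\Lambda^2/d$ (Ledoux, 2001).

### A Missing Proof of Lemma 3.3

Put $\beta(x)=\frac1k\sum_{i\in S(x)}\big|\|\varphi_i(x)\|^2-1\big|$. For fixed $x$, each $\|\varphi_i(x)\|^2$ is an average of $H$ independent copies of $\sigma(\xi)^2$ and is independent of $S(x)$. Hence
$$
\mathbb E\beta(x)\le C/\sqrt H,\qquad \Big|\|\Phi_J(x)\|^2-\frac{|J|}k\Big|\le\beta(x)\quad\text{for all }J\subseteq S(x). \tag{2}
$$

**(i)** Condition on everything except $V$. The squared error at $x$, divided by $D$, is distributed as $\|\Phi_{S(x)\setminus J(x)}(x)\|^2\chi_D^2/D$. By (2), its mean absolute difference from $1-|J(x)|/k$ is at most $\sqrt{2/D}+C/\sqrt H$. Integrate over $x$ and apply Markov's inequality.

**(ii)** Fix $x$. The logits are independent standard normal variables. Let $T$ be the $(k+1)$-th largest, and put $t=\sqrt{2\lambda}$. For fixed $\alpha\in(0,1)$, the number of logits above $(1-\alpha)t$ is binomial with mean
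$$
k\exp\big(\lambda-(1-\alpha)^2\lambda-o(\lambda)\big),
$$
which eventually exceeds $ke^{\alpha\lambda}$. Chebyshev's inequality gives
$$
\Pr[T\ge(1-\alpha)t]\to1. \tag{3}
$$

The matrices $V_i$ are independent and centered, so
$$
\mathbb E\,\mathcal E(F^{\rm soft})=\mathbb E\sum_{i\in S(x)}\big(\sqrt k\,G_i-k^{-1/2}\big)^2=\mathbb E\Big[k\sum_{i\in S(x)}G_i^2\Big]-1 .
$$
We have $G_i\le e^{z_i-T}/k$. Given $T$, the active logits in random order are independent normals conditioned to exceed $T$. The right side is therefore at most $\mathbb E\,m(T)-1$, where $m(T)=\mathbb E[e^{2(\xi-T)}\mid\xi>T]$.

For $T>0$, the overshoot $\xi-T$ has density proportional to $e^{-Ty-y^2/2}$ on $y>0$. It is stochastically dominated both by $|\xi|$ and by an exponential variable of rate $T$. For $T\le0$, the conditioning event has probability at least $1/2$. Consequently
$$
m(T)\le\frac T{T-2}\quad(T>2),\qquad m(T)\le2e^{2+2(-T)_+}\quad(T\in\mathbb R).
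$$
If $N\ge2k$, the event $T<-y$ requires at least half of the logits to be below $-y$. By Markov's inequality, it has probability at most $2\Pr[\xi<-y]$. Thus $m(T)$ is uniformly integrable, and (3) gives $\mathbb E\,m(T)\to1$. ∎

### B Missing Proof of Lemma 3.6

We use the layer-by-layer count of Bartlett et al. (2019) and their Lemma 17: if $m\ge p$, then $m$ polynomials of degree at most $\Delta$ in $p$ variables produce at most $2(2em\Delta/p)^p$ patterns of positive and nonpositive values. Each coordinate of $Q_\delta f$ is determined by $2\delta^{-2}$ comparisons with constants.

**(a)** There are at most $A$ units, and $d,q\le A$. Listing the layer and activation of each unit and the endpoints of each weight shows that there are at most $e^{CA\log A}$ architectures.

Fix an architecture and $n$ inputs. Treat the weights and the $nq$ gate values as $p=A+nq$ variables. Once the signs of all earlier pre-activations are fixed, the pre-activations in the next layer are polynomials. A layer increases the degree from $\Delta$ to at most $2(\Delta+1)$, so all degrees are at most $4^L$.

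There are $L$ rounds of sign tests, followed by one round of output comparisons. Each round can be padded to $2\delta^{-2}np$ polynomials. Therefore
$$
\log|\mathcal Y|\le CA\log A+C(A+nq)L\big(L+\log(n/\delta)\big).
$$
Take $n=\lceil\omega A\Gamma/D\rceil$ with $\omega\ge2$. Then $\log n\le C(\log\omega+L+\log A)$. If $q\Gamma\le D/\omega$, it follows that
$$
\log|\mathcal Y|\le C(A+nq)\Gamma\log(\omega/\delta)\le2CnD\,\frac{\log(\omega/\delta)}\omega .
$$
A sufficiently large $\omega=\omega(\delta)$ makes this at most $\delta^2nD/256$. Take $C_\delta=2\omega$.

**(b)** We may assume $K\ge1$. The number $p$ of weights lies between $DH'$ and $4DH'$. Take $n=\omega H'$ for an integer $\omega$. There are $nH'\le\omega Kp$ hidden sign tests and at most $2\delta^{-2}\omega p$ output comparisons, all of degree at most two. Hence
$$
\log|\mathcal Y|\le Cp\log(\omega K/\delta)\le4CnD\,\frac{\log(\omega K/\delta)}\omega .
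$$
Again a sufficiently large $\omega$ suffices.

**(c)** Here $|\mathcal Y|\le2^T$ for every $n$. ∎

### C Missing Proof of Lemma 3.9

Let $P_\varrho$ be the law of $\varrho\sqrt\gamma\,x+g$. Every probability measure $P'$ with a positive density satisfies
$$
\int\mathrm{KL}\big(\mathcal N(\sqrt\gamma x,I)\,\|\,P'\big)\,d\mu=\int\mathsf I_\gamma\,d\mu+\mathrm{KL}(P_1\|P'). \tag{4}
$$

**(i)** Noise orthogonal to the subspace does not affect $\mathsf I_\gamma$, so assume $d=d_{\rm eff}$. By symmetry, $\mathsf I_\gamma$ is constant. For $P'=\mathcal N(0,(1+\gamma/d)I)$, the left side of (4) is $\frac d2\log(1+\gamma/d)$.

Moreover, $P'=\mathbb E P_\varrho$, where $\varrho\ge0$ and $\varrho^2\sim\chi_d^2/d$. Joint convexity of relative entropy gives
$$
0\le\mathrm{KL}(P_1\|P')\le\frac\gamma2\,\mathbb E(\varrho-1)^2\le\frac\gamma2\,\mathbb E(\varrho^2-1)^2=\frac\gamma d .
$$

**(ii)** Let $P'$ be the uniform mixture of $\mathcal N(\sqrt\gamma\,y,I)$ over the $M$ centers $y$. It dominates $1/M$ times the component whose center is nearest to $x$. So the integrand on the left of (4) is at most $\log M+\gamma\alpha^2/2$. ∎

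### D Missing Proofs of Theorem 4.1 and Corollary 4.2

**Step 1: Lucky tuples are rare.** For $(x_1,\dots,x_n)\in X^n$, let $\Delta_a\le2$ be the distance from $\Phi(x_a)$ to the span of $\Phi(x_1),\dots,\Phi(x_{a-1})$. Call the tuple *lucky* if some array $(y_a)\in\mathcal Y(x_1,\dots,x_n)$ satisfies
$$
\|F(x_a)-y_a\|^2<(\Delta_a^2-\delta)D\qquad\text{for all }a\le n .
$$

Fix the tuple and the array. Given $F(x_1),\dots,F(x_{a-1})$, the vector $F(x_a)$ is Gaussian with covariance $\Delta_a^2I_D$. The $a$-th inequality is impossible if $\Delta_a^2\le\delta$. Otherwise, (G2) with $\alpha=\delta/\Delta_a^2\ge\delta/4$ bounds its conditional probability by $e^{-\delta^2D/64}$.

Put $\epsilon_0=e^{-\delta^2D/256}$. The set $\mathcal Y$ does not depend on $V$ and has at most $\epsilon_0^{-n}$ elements. So a fixed tuple is lucky with probability at most $\epsilon_0^{-n}\epsilon_0^{4n}=\epsilon_0^{3n}$. By Fubini's theorem and Markov's inequality, with probability at least $1-\epsilon_0^{2}$,
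$$
\mu^{\otimes n}(\text{lucky tuples})<\epsilon_0^n. \tag{5}
$$

**Step 2: One subspace per route.** Assume (5), and let $f$ be any routed model with $R\le\delta/\epsilon_0$ routes. For a route $\nu$ and a subspace $\mathcal Z$, define
$$
X_{\nu,\mathcal Z}=\big\{x\in X:\ \rho(x)=\nu,\ \|F(x)-Q_\delta f(x)\|^2<(\operatorname{dist}(\Phi(x),\mathcal Z)^2-\delta)D\big\}.
$$
Suppose that, for some $\nu$, this set has measure at least $\epsilon_0$ for every $\mathcal Z$ of dimension less than $n$. Choose $x_1,\dots,x_n$ successively, taking $x_a$ from $X_{\nu,\mathcal Z}$ with $\mathcal Z$ the span of the previous features. All these points use the same program, so the tuple is lucky. Such tuples have measure at least $\epsilon_0^n$, contradicting (5).

Each route therefore has a subspace $\mathcal Z_\nu$ of dimension less than $n$ with $\mu(X_{\nu,\mathcal Z_\nu})<\epsilon_0$. These exceptional sets have total measure at most $\delta$, and all squared distances on $X$ are at most $4$. Write $\mathcal D$ for the integral in the theorem, and $\|\cdot\|_X$ for the $L^2(\mu)$ norm on $X$. Then
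$$
\|F-Q_\delta f\|_X^2\ge(\mathcal D-5\delta)D. \tag{6}
$$

**Step 3: Removing the quantizer.** Let $\operatorname{clip}$ denote clipping to $[-1/\delta,1/\delta]$. On $X$, each coordinate of $F(x)$ is a centered Gaussian of variance at most $4$. The inequality $(|y|-1/\delta)_+\le\delta y^2/4$ gives
$$
\mathbb E\|F-\operatorname{clip}F\|_X^2\le3\delta^2D .
$$
The map $V\mapsto\|F-\operatorname{clip}F\|_X$ is $2$-Lipschitz in the Frobenius norm. By (G1), it is at most $3\delta\sqrt D$ except with probability $e^{-\delta^2D/8}$.

Clipping is a contraction, and rounding moves each coordinate by at most $\delta$. On this event, every $f$ therefore satisfies
$$
\|F-Q_\delta f\|_X\le\|F-f\|_X+4\delta\sqrt D .
$$
Put $y=\sqrt{(\mathcal D-5\delta)_+}\le2$. Together with (6), this yields
$$
\mathcal E(f)\ge(y-4\delta)_+^2\ge y^2-8\delta y\ge\mathcal D-21\delta .
$$
The two failure probabilities sum to at most $2e^{-\delta^2D/128}$. This proves Theorem 4.1.

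**Step 4: From subspaces to pools.** Let $P$ be the orthogonal projection onto a subspace $\mathcal Z$ of dimension less than $n$. The numbers $\operatorname{tr}(P\Pi_{\{i\}})$ are nonnegative and sum to less than $n$. Thus, for $\tau>0$,
$$
U=\{i:\operatorname{tr}(P\Pi_{\{i\}})>\tau\}\quad\text{has}\quad|U|\le n/\tau. \tag{7}
$$
Let $x\in X$ and $v=\Pi_{[N]\setminus U}\Phi(x)$. The vectors $v$ and $\Phi(x)-v$ are orthogonal. If $\|Pv\|\le2\delta$, then $\|P\Phi(x)\|\le\|\Phi(x)-v\|+2\delta$, and so
$$
\operatorname{dist}(\Phi(x),\mathcal Z)^2=\|\Phi(x)\|^2-\|P\Phi(x)\|^2\ge\|v\|^2-8\delta-4\delta^2\ge\|v\|^2-9\delta. \tag{8}
$$
Take $\tau=\delta^2/k$. The vector $v$ is supported on a set $J$ of at most $k$ blocks outside $U$. Hence $\|P\Pi_J\|_{\rm op}^2\le\operatorname{tr}(P\Pi_J)\le\delta^2$, which gives $\|Pv\|\le2\delta$. Applying (8) on every route proves Corollary 4.2. ∎

### E Missing Proof of Theorem 4.3

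Put $t=\sqrt{2\lambda}$ and
$$
\Psi(s)=\log\int e^{t\langle s,x'\rangle}\,d\mu(x').
$$
Since the inputs have unit norm, $\Psi$ is $t$-Lipschitz. For the same reason, the likelihood ratio in Definition 3.8 at a point $y$ is
$$
\frac{e^{\sqrt\gamma\langle y,x\rangle}}{\int e^{\sqrt\gamma\langle y,x'\rangle}d\mu(x')}.
$$
Taking $\gamma=jt^2=2j\lambda$ and $y=\sqrt\gamma x+g$ gives
$$
\mathsf I_{2j\lambda}(x)=2j\lambda-\mathbb E\,\Psi(jtx+\sqrt j\,g). \tag{9}
$$

Let $\Omega$ consist of the inputs $x$ such that every nonempty $J\subseteq S(x)$, with $j=|J|$, satisfies
$$
|t\langle s_J,x\rangle-2j\lambda|\le\eta h,\qquad|\Psi(s_J)-2j\lambda+\mathsf I_{2j\lambda}(x)|\le\eta h. \tag{10}
$$

**Most inputs lie in $\Omega$.** Fix $x$ and $\alpha\in(0,1)$. By (3), with high probability every active logit is at least $(1-\alpha)t$. The probability that some $k$ logits sum to more than $(1+\alpha)kt$ is at most
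$$
\binom Nke^{-(1+\alpha)^2h}\le e^{k-2\alpha h}\to0 .
$$
Thus, with high probability, $\sum_{i\in S(x)}|z_i-t|\le3\alpha kt$.

Introduce fresh independent standard normals $\xi_i$, and put $g_i=w_i-z_ix+\xi_ix$. The $g_i$ are independent standard Gaussian vectors, and they are independent of the logits. By Markov's inequality, $\sum_{i\in S(x)}|\xi_i|\le\alpha kt$ with high probability. On these events, every $J\subseteq S(x)$ satisfies
$$
|\langle s_J,x\rangle-jt|\le3\alpha kt,\qquad\Big\|s_J-jtx-\sum_{i\in J}g_i\Big\|\le4\alpha kt .
$$

Given the logits, $\Psi(jtx+\sum_{i\in J}g_i)$ is a $\sqrt{2h}$-Lipschitz function of a standard Gaussian vector. By (G1), it is within $\alpha h$ of its mean for all $J\subseteq S(x)$, except with probability $2^{k+1}e^{-\alpha^2h/4}\to0$.

Since $kt^2=2h$, these estimates and (9) give (10) with $\eta=9\alpha$. None of the failure bounds depends on $x$ or $\mu$. Letting $\alpha\to0$ slowly enough and integrating over $x$ gives $\eta\to0$ and $\mathbb E\mu(\Omega)\to1$.

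**(i)** If the set in question is nonempty, any of its points shows through (10) that $\Psi(s_J)\le2j\lambda-\zeta+\eta h$. All of its points satisfy $t\langle s_J,x\rangle\ge2j\lambda-\eta h$. By Markov's inequality under $\mu$, its measure is at most
$$
e^{\Psi(s_J)-2j\lambda+\eta h}\le e^{-\zeta+2\eta h}.
$$

**(ii)** Let $\mathcal J$ consist of the sets $J$ with $1\le|J|\le k$ and $\Psi(s_J)\ge2|J|\lambda-\zeta-\eta h$. By (10), it contains all the required sets. A fixed $J$ of size $j$ has $\mathbb Ee^{\Psi(s_J)}=e^{jt^2/2}=e^{j\lambda}$. Markov's inequality and (1) now give
$$
\mathbb E|\mathcal J|\le\sum_{j=1}^k\binom Nje^{-j\lambda+\zeta+\eta h}\le ke^{k+\zeta+\eta h}\le e^{\zeta+\eta h+2k}.
$$
This proves the theorem. ∎

### F Missing Proof of Theorem 4.5

Fix an admissible $\delta\le\varepsilon/32$, and put $n=n_\delta(\mathcal F)$. Condition on the router and the hidden weights, and apply Theorem 4.1. Since $h=o(D)$, it eventually covers all $R\le e^{2h}$. By (2), the set $X_1=\{x:\beta(x)\le\delta\}$ lies in $X$, and $\mu(X_1)\to1$.

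**Step 1: Pools of size $O(kb)$.** We claim that, with high probability, there is a set $X_2\subseteq X_1$ with $\mu(X_2)\to1$ and the following property. For every orthogonal projection $P$ of rank less than $n$, some pool $U$ of size at most $Ckn/(\delta^2\kappa)$ satisfies
$$
\mu\{x\in X_2:\|P\Phi_{S(x)\setminus U}(x)\|>2\delta\}\le e^{-3h}. \tag{11}
$$
For $\kappa=1$, this is Step 4 of Appendix D with $X_2=X_1$.

Now let Assumption 4.4 hold. Apply (G3) to the stacked hidden weights of each of the $\binom Nk=e^{o(d)}$ coalitions. With high probability, every $\Phi_J$ with $|J|\le k$ is $\Lambda$-Lipschitz, where
$$
\Lambda=C\big(1+2\sqrt{d/(kH)}\big),\qquad \Lambda^2/d\le C/\kappa .
$$
Write $\bar\Phi_J=\int\Phi_J\,d\mu$. Applying (G4) to linear functionals of $\Phi_J$ shows that its covariance matrix is at most $(C_1/\kappa)\Pi_J$, for a constant $C_1$.

Define $U$ by (7) with $\tau=\delta^2\kappa/(4C_1k)$. For every $J$ disjoint from $U$ with $|J|\le k$,
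$$
\int\|P(\Phi_J-\bar\Phi_J)\|^2d\mu\le\frac{C_1}\kappa\operatorname{tr}(P\Pi_J)\le\frac{\delta^2}4 .
$$
So the $\Lambda$-Lipschitz function $\|P(\Phi_J-\bar\Phi_J)\|$ has mean at most $\delta/2$. By (G4), it exceeds $\delta$ on a set of measure at most $2e^{-c\delta^2\kappa}$. The set $S(x)\setminus U$ takes at most $e^{2h}$ values, and $h=o(\kappa)$. The union of the corresponding exceptional sets therefore eventually has measure at most $e^{-3h}$.

It remains to bound the means. Let $g$ be a row of some $B_i$. Since $\sigma$ is centered and normalized, its Hermite expansion gives
$$
\big|\mathbb E\,\sigma(\langle g,x'\rangle)\sigma(\langle g,x''\rangle)\big|\le|\langle x',x''\rangle| .
$$
The router is independent of the hidden weights, so for every $x$,
$$
\mathbb E\|\bar\Phi_{S(x)}\|^2\le\iint|\langle x',x''\rangle|\,d\mu(x')\,d\mu(x'')\le d^{-1/2}.
$$
Let $X_2=X_1\cap\{x:\|\bar\Phi_{S(x)}\|\le\delta\}$. Then $\mu(X_2)\to1$, and $\|P\bar\Phi_J\|\le\delta$ whenever $x\in X_2$ and $J\subseteq S(x)$. This proves (11).

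**Step 2: The error counts missing experts.** Apply the claim to each subspace from Theorem 4.1. The resulting pools satisfy $|U_\nu|\le C_2kb$, where $C_2$ is constant along the sequence. Their exceptional sets have total measure at most $Re^{-3h}\le e^{-h}$. Combining Theorem 4.1 with (8) and (2) gives, uniformly in $f$,
$$
\mathcal E(f)\ge1-\frac1k\int|S(x)\cap U_{\rho(x)}|\,d\mu-31\delta-o(1). \tag{12}
$$
If $b\to0$, the integral is at most $C_2kb=o(k)$. This proves the last assertion of the theorem.

**Step 3: A pool serves little data.** Call $x\in\Omega$ *bad* if $j=|S(x)\cap U_{\rho(x)}|$ satisfies
$$
\mathsf I_{2j\lambda}(x)>\log R+j\log b+\varepsilon h .
$$
This requires $j\ge1$. By (1), the pools together have at most $Rb^je^{C_2k}$ subsets of size $j$. Apply Theorem 4.3(i) to each of them. The bad inputs have measure at most
$$
\sum_{j=1}^kRb^je^{C_2k}\cdot R^{-1}b^{-j}e^{-\varepsilon h+2\eta h}=ke^{C_2k+2\eta h-\varepsilon h}\to0 .
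$$
At every other point of $\Omega$, the number $|S(x)\cap U_{\rho(x)}|$ is at most the maximum in the theorem. Substitution into (12) finishes the proof. ∎

### G Missing Proofs of Theorem 4.6 and Corollary 4.7

**Lower bound.** By Lemma 3.6(a), Theorem 4.5 applies with $\kappa=1$ and $b=A\Gamma/D$. Since $A_0\le4kHD$, we have $b=(N/k)^{o(1)}$. Hence $j\log b=o(h)$ uniformly in $j\le k$. Apply Theorem 4.5 with $\varepsilon/2$.

**Upper bound.** Put $\zeta=\log R-\varepsilon h$. If $\zeta<0$, use the zero function. Otherwise, let $j(x)$ be the maximum in the definition of $\vartheta(\zeta)$. Set $J(x)=S_{j(x)}(x)$ on $\Omega$, and $J(x)=\emptyset$ elsewhere.

By Theorem 4.3(ii), the expected number of values of $J(x)$ is at most $1+e^{\zeta+\eta h+2k}=o(R)$. With high probability, we can therefore give each value $J$ its own route, running the program $V\Phi_J$. This is a network with one hidden layer and at most $A_0$ weights. Lemma 3.3(i) gives error $1-\vartheta(\zeta)+o(1)$. This proves Theorem 4.6.

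**Corollary 4.7(i).** Put
$$
\psi(\theta)=\frac{d_{\rm eff}}2\log\Big(1+\frac{2\theta h}{d_{\rm eff}}\Big).
$$
Lemma 3.9(i) gives $\mathsf I_{2j\lambda}=\psi(j/k)+O(1)$ uniformly in $j\le k$. Since $h=O(d_{\rm eff})$, the derivative of $\psi$ on $[0,1]$ is at least a positive constant times $h$. The solution of $\psi(\theta)=\log R$ is $\theta^*=\frac{d_{\rm eff}}{2h}(R^{2/d_{\rm eff}}-1)$. As $k\to\infty$, it follows that
$$
\vartheta(\log R\pm\varepsilon h)=\min\{\theta^*,1\}+O(\varepsilon)+o(1).
$$
Apply Theorem 4.6 and let $\varepsilon\to0$.

**Corollary 4.7(ii).** For every fixed $\alpha$, Lemma 3.9(ii) gives
$$
\int\mathsf I_{2h}\,d\mu\le d_{\rm eff}\log(C/\alpha)+\alpha^2h .
$$
So the integral is $o(h)$, and Markov's inequality gives $\vartheta(rh/2)\to1$. If $R\ge\binom Nk$, the error is zero. Otherwise, use the upper bound of Theorem 4.6 with an arbitrarily small $\varepsilon\le r/2$. ∎

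### H Missing Proofs of Theorems 5.1–5.3

Under Assumption 4.4 we have $h=o(d)$. Lemma 3.9(i) then gives
$$
\mathsf I_{2j\lambda}=j\lambda+o(h)\qquad\text{uniformly in }j\le k. \tag{13}
$$
Throughout this appendix, $\kappa=\min\{kH,d\}$.

**Theorem 5.1, lower bound.** Take $b=A\Gamma/(D\kappa)$. Since $A_0$ is of order $kHD$ and $kH/\kappa=(N/k)^{o(1)}$, we have $b=(N/k)^{a+o(1)}$. If $a<0$, then $b\to0$, and the last assertion of Theorem 4.5 applies.

If $0\le a<1$, then (13) shows that every $j$ admitted in Theorem 4.5 satisfies
$$
j(1-a)\lambda\le(r+\varepsilon+o(1))h .
$$
Thus $\mathcal E^*\ge1-\frac{r+\varepsilon}{1-a}-\varepsilon-o(1)$ for every fixed $\varepsilon>0$.

**Theorem 5.1, upper bound.** For $a<0$ or $r=0$, use the zero function. Otherwise, fix $0<\theta<\min\{1,r/(1-a)\}$ and put $j=\lfloor\theta k\rfloor$. By Lemma 3.3(i), it suffices to compute $V\Phi_{S_j(x)}(x)$ within the budget.

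If $a=0$, use one route for each of the $\binom Nj\le e^{\theta h+k}\le R$ sets of size $j$.

If $a>0$, choose $0<a'<a$ with $\theta(1-a')<r$. Divide the experts into groups of size $m=\lceil(N/k)^{a'}\rceil$, allowing one smaller group. Eventually the number of groups lies between $k$ and $2k(N/k)^{1-a'}$. Route $x$ to a set of $j$ groups that contains $S_j(x)$. By (1), this needs at most $e^{\theta(1-a')h+2k}\le R$ routes.

Supply the $(j+1)$-th largest logit as the gate value $u$. The program has three layers.

1. For each expert in the chosen groups, compute its hidden units and the indicator $\mathbf 1[\langle w_i,x\rangle>u]$.
2. Multiply each coordinate of $\varphi_i$ by this indicator, using $4yy'=(y+y')^2-(y-y')^2$.
3. Apply the output weights.

The result is $V\Phi_{S_j(x)}(x)$ almost everywhere. The program has $O(kmHD)=O(mA_0)$ weights, which is eventually less than $A$. ∎

**Theorem 5.2(i).** There are at most $R=N^\ell$ routes, so $\log R=\ell\lambda+O(1)$. As above, $b=A\Gamma/(D\kappa)=N^{o(1)}$. For $\varepsilon<1/k$, (13) shows that eventually every $j$ admitted in Theorem 4.5 is at most $\ell$. The error is therefore at least $1-\ell/k-\varepsilon$.

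**Theorem 5.2(ii).** Use a state $(x,y,m)\in\mathbb R^d\times\mathbb R^D\times\mathbb R^N$, initially $(x,0,0)$. Every layer has logits $\langle w_i,x\rangle-Mm_i$, where $M>2\max_i\|w_i\|$. If expert $i$ is selected, it adds $(0,V_i\varphi_i(x)/\sqrt k,e_i)$ to the state, where $e_i$ is the $i$-th unit vector.

A used expert then has a lower logit than every unused one. So the layers select the experts in decreasing order of $z_i(x)$. After $\ell$ layers, $y=V\Phi_{S_\ell(x)}(x)$, and Lemma 3.3(i) gives the error. Each layer uses $O(HD+N)$ active weights outside its router. ∎

**Theorem 5.3.** Both layers are positively homogeneous. For a rotation-invariant input, both expectations equal $\mathbb E\|x\|^2$ times the corresponding averages over the sphere. It therefore suffices to treat the uniform measure on $\mathbb S^{d-1}$.

Suppose that no constant $C$ works. Then there is a sequence of counterexamples with $C\to\infty$. Along it, take the Gaussian layer with $D=d$, $H=\lfloor W/2\rfloor$ and $\sigma(y)=y$. It is an $(N,k,W)$-layer, because $y=\mathrm{ReLU}(y)-\mathrm{ReLU}(-y)$. Assumptions 3.2 and 4.4 hold, and $\kappa\ge kW/\max\{3,K\}$.

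Every competitor $f'$ is a routed model with $R=\binom{N'}{k'}$ routes over one-hidden-layer ReLU networks of width $\lfloor KkW\rfloor\le K^2d$. By Lemma 3.6(b), this class has memory $O(\kappa)$. So Theorem 4.5 applies with $b=1$.

The claim is trivial for $R\ge\binom Nk$. For all smaller $R$ simultaneously, Theorem 4.5 with $\varepsilon/4$ and (13) give, with high probability,
$$
\mathcal E(f')\ge1-\frac{\log R}h-\frac\varepsilon2-o(1).
$$
Finally, $h=(1-o(1))\log\binom Nk$ and $\mathcal E(0)\to1$. Hence, far enough along the sequence, some realization $f=F$ satisfies the asserted inequality for every $f'$. This contradicts the choice of the sequence. ∎
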